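# A Short Existence Proof for Multi-Commodity Nash Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash flow over time describes traffic in the deterministic queuing model when every particle takes a quickest route. Sering showed that a multi-commodity thin flow and a multi-commodity Nash flow over time exist in every finite network with positive transit times and constant inflow rates on bounded intervals. We give a short, self-contained proof. It applies Schauder's fixed point theorem once, to an explicit map on cumulative flows: every arc forwards the flow it receives, and every path hands a share of its flow, determined by its delay, to the next path in a fixed cyclic order. No network loading procedure, weak topology, variational inequality or set-valued map is needed. The same proof allows zero transit times and unbounded inflow intervals. The latter case was left open by Sering.

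*Key words:* Nash flows over time; multi-commodity thin flows; dynamic traffic assignment; Schauder's theorem

## 1. Introduction.

Drivers choose their routes according to the congestion they expect, and these choices in turn produce the congestion. The first thing to ask of a traffic model is whether the two can be consistent, that is, whether an equilibrium exists.

We study this question in the *deterministic queuing model*. Traffic is a fluid moving through a directed graph. Each arc has a transit time and a capacity, and flow in excess of the capacity waits in a first-in-first-out queue. In a *Nash flow over time*, almost every particle follows a quickest route, given the queues it will meet on its way.

**Several origins and destinations.** With a single origin and destination, an equilibrium can be built in the order in which the particles depart. With several commodities, a particle may be delayed by flow that departs later from another origin. The known existence proofs therefore determine all route choices at once by a fixed point principle. Much of their length goes into making the travel times a well-defined and suitably continuous function of these choices. This article shows that most of that work can be avoided.

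### 1.1. Related work.

**Nash flows over time.** The queuing model goes back to Vickrey [13]. Koch and Skutella [5] described single-commodity equilibria through their derivatives, the *thin flows with resetting*. Sering and Skutella [10] extended this approach to commodities with a common origin or a common destination.

**Existence for general commodities.** Meunier and Wagner [6] and Cominetti, Correa and Larré [2] start from path flows. They solve the *network loading problem*, which asks for the arc flows induced by given path flows, and prove that its solution is continuous in the input. They then apply, respectively, an existence theorem for games with a continuum of players and Brézis' theorem on variational inequalities [1].

Sering [9] introduced multi-commodity thin flows and proved the theorem considered here. He constructs arrival times from given strategies by a stepwise extension, applies Brézis' theorem, and converts the resulting thin flow into a flow over time.

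The work closest to ours in method is that of Graf, Harks and Markl [4]. They treat arc inflows and outflows as independent unknowns and apply the Kakutani–Fan–Glicksberg theorem to a set-valued map in the weak topology of $L^p$. Their framework covers many traffic models, including queues with zero transit times. It reaches an infinite time horizon when the flows terminate or when the dynamics and routing decisions do not depend on the future.

**Route swapping.** Rules that move flow from slower to quicker routes were studied by Smith [11]. Smith and Wisten [12] and Mounce [7] used such rules in fixed point proofs for dynamic equilibria.

### 1.2. Our contribution.

We prove that a thin flow and a Nash flow over time exist in every finite network in which each commodity can reach its destination and enters at a constant rate during an interval (Theorem 3). Transit times may be zero and the intervals may be unbounded. This contains the existence theorem of [9, Section 6]. It also answers the question about unending inflow raised there, for which we know of no earlier solution.

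Three choices keep the proof short.

1. As in [4], the flows inside the network are unknowns of the fixed point problem, so no network loading has to be solved. We use *cumulative* flows, one for each path and each node on it. The capacities bound their Lipschitz constants, which gives compactness even on an infinite horizon.
2. Route choice is a single-valued cyclic swap. At a fixed point, all paths of a commodity pass on the same amount. A path without delay passes on nothing, so no delayed path is used.
3. The thin flow is read off from the fixed point. Its equations follow because two functions that touch have the same derivative.

Several ingredients are borrowed. The running maximum formula for a queue is classical; see [2, Section 2]. Transporting path flows by exit times appears in [6]. Our arc delay is the one in the variational inequality of [9]. Identity (B) below is the standard characterization of equilibria, and we derive it by the usual argument with the last active particle [2, 5, 9]. All of these are proved here in the form needed. Besides Schauder's theorem, we use only textbook real analysis.

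### 1.3. Outline.

Sections 2 and 3 fix the notation and the flow model, and Section 4 defines equilibria. Section 5 introduces thin flows and gives a criterion that yields a thin flow and an equilibrium together. Section 6 contains the fixed point argument, and Section 7 concludes. Two routine proofs and a differentiation rule are in the appendix.

## 2. Notation.

We mostly keep the symbols of [9]. Times are denoted by $\theta,\vartheta,\xi$ and particles by $\phi,\psi$. We write $|N|$ for the Lebesgue measure of $N$.

A function $\mathbb R\to\mathbb R$ is *cumulative* if it is nondecreasing, Lipschitz and zero on $(-\infty,0]$. A *clock* is a nondecreasing Lipschitz function from $\mathbb R$ onto $\mathbb R$. Compositions and finite minima of clocks are clocks. For a clock $g$ we put $g^{-1}(\theta):=\min\{\xi\mid g(\xi)=\theta\}$.

Lipschitz functions are differentiable almost everywhere and are the integrals of their derivatives. We will also use the *touching rule*: if $A\ge B$, then $A'=B'$ at every point where $A=B$ and both derivatives exist.

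## 3. Flow dynamics.

A *network* is a finite directed graph $G=(V,E)$ with transit times $\tau_e\ge0$ and capacities $\nu_e>0$, together with a finite set $J$ of commodities. Commodity $j$ has an origin $s_j$ and a destination $t_j\ne s_j$ reachable from it. It enters at rate $r_j>0$ during $I_j=[a_j,b_j)$, where $0\le a_j<b_j\le\infty$.

Statements about commodity $j$ refer only to the nodes reachable from $s_j$ and the arcs leaving them. On all other arcs its flow is zero.

**Flows over time.** Consider bounded measurable inflow and outflow rates $f^+_{j,e},f^-_{j,e}\ge0$ that vanish at negative times. Let $F^\pm_{j,e}(\theta):=\int_0^\theta f^\pm_{j,e}$. Omitting the index $j$ means summing over all commodities. The rates form a *flow over time* if

$$F^-_{j,e}(\theta+\tau_e)\le F^+_{j,e}(\theta)\qquad\text{for all }\theta, \tag{1}$$

and if, for all $v\ne t_j$ and almost all $\theta$,

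$$\sum_{e\in\delta^+_v}f^+_{j,e}(\theta)-\sum_{e\in\delta^-_v}f^-_{j,e}(\theta)=\begin{cases}r_j&\text{if }v=s_j\text{ and }\theta\in I_j,\\0&\text{otherwise.}\end{cases} \tag{2}$$

**Feasibility.** The *queue size*, *waiting time* and *exit time* of arc $e$ are

$$z_e(\theta):=F^+_e(\theta-\tau_e)-F^-_e(\theta),\qquad q_e(\theta):=\frac{z_e(\theta+\tau_e)}{\nu_e},\qquad T_e(\theta):=\theta+\tau_e+q_e(\theta).$$

The flow is *feasible* if two conditions hold. First, queues operate at capacity: for almost all $\theta$,

$$f^-_e(\theta)=\begin{cases}\nu_e&\text{if }z_e(\theta)>0,\\ \min\{f^+_e(\theta-\tau_e),\nu_e\}&\text{if }z_e(\theta)=0.\end{cases} \tag{3}$$

Second, the commodities leave in the proportions in which they entered: with $\vartheta:=T_e^{-1}(\theta)$,

$$f^-_{j,e}(\theta)=\begin{cases}f^-_e(\theta)\,f^+_{j,e}(\vartheta)/f^+_e(\vartheta)&\text{if }f^+_e(\vartheta)>0,\\0&\text{otherwise.}\end{cases} \tag{4}$$

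**Exit times from inflows.** For an arc $e$ and a cumulative function $A$, define

$$T_e[A](\theta):=\tau_e+\frac{A(\theta)}{\nu_e}+M(\theta),\qquad\text{where}\quad M(\theta):=\max_{\xi\le\theta}\Big(\xi-\frac{A(\xi)}{\nu_e}\Big). \tag{5}$$

This will be the exit time caused by the total inflow $A$. The next lemma carries any part $C$ of that inflow across the arc.

**Lemma 1.** *Let $A$ be cumulative and $T:=T_e[A]$.*

1. *$T$ is a clock, and $T(\theta)\ge\theta+\tau_e$ for all $\theta$.*
2. *If $C$ and $A-C$ are cumulative, there is a unique function $\hat C$ with $\hat C\circ T=C$. It is cumulative and $\nu_e$-Lipschitz.*

*Proof.* As the running maximum of a Lipschitz function, $M$ is nondecreasing and Lipschitz. Taking $\xi=\theta$ gives $T(\theta)\ge\theta+\tau_e$, and equality holds for $\theta\le0$. This proves the first claim. For $\theta_1\le\theta_2$ we have

$$0\le C(\theta_2)-C(\theta_1)\le A(\theta_2)-A(\theta_1)\le\nu_e\big(T(\theta_2)-T(\theta_1)\big).$$

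So $C(\theta)$ is a nondecreasing $\nu_e$-Lipschitz function of $T(\theta)$. This function is unique because $T$ is onto, and it vanishes on $T((-\infty,0])=(-\infty,\tau_e]$. ∎

All requirements on an arc now follow from a single identity.

**Lemma 2.** *Let $e$ be an arc, and let $F^\pm_{j,e}$, $j\in J$, be cumulative functions with*

$$F^-_{j,e}\circ T_e[F^+_e]=F^+_{j,e}\qquad\text{for all }j\in J. \tag{6}$$

*Then $T_e=T_e[F^+_e]$, and the derivatives $f^\pm_{j,e}$, suitably chosen on a null set, satisfy (1), (3) and (4). Moreover, for every clock $g$ and almost all $\phi$,*

$$(T_e\circ g)'(\phi)=\begin{cases}(F^+_e\circ g)'(\phi)/\nu_e&\text{if }q_e(g(\phi))>0,\\ \max\{g'(\phi),\,(F^+_e\circ g)'(\phi)/\nu_e\}&\text{otherwise.}\end{cases} \tag{7}$$

The reason is that the function $M$ in (5) measures the idle time of the queue, so it is constant while the queue is nonempty. The calculation is in the appendix.

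## 4. Multi-commodity Nash flows over time.

**Earliest arrival times.** Particle $\phi\in\mathbb R$ of commodity $j$ starts at time $a_j+\phi/r_j$. The particles that actually enter the network form the set $K_j:=[0,r_j(b_j-a_j))$.

Let $(T_e)_{e\in E}$ be clocks with $T_e(\theta)\ge\theta$, such as the exit times in Lemma 2. The *earliest arrival times* are the clocks

$$\ell_{j,v}(\phi):=\min_{(e_1,\dots,e_k)}\ (T_{e_k}\circ\dots\circ T_{e_1})(a_j+\phi/r_j),$$

where the minimum ranges over the simple $s_j$-$v$-paths. In particular, $\ell_{j,s_j}(\phi)=a_j+\phi/r_j$.

An arc $e=uv$ is *active* for $j$ and $\phi$ if $\ell_{j,v}(\phi)=T_e(\ell_{j,u}(\phi))$. The set of active arcs is denoted by $E'_{j,\phi}$.

**Lemma 3.** *Every arc $e=uv$ satisfies $\ell_{j,v}\le T_e\circ\ell_{j,u}$. For every $\phi$, every node can be reached from $s_j$ along arcs of $E'_{j,\phi}$.*

The proof is Dijkstra's argument and is given in the appendix. The lemma shows that $\ell_{j,v}=\min_{e=uv}T_e\circ\ell_{j,u}$ for $v\ne s_j$, which is the recursion used as the definition in [9]. For positive transit times this recursion has no other solution, because tracing minimizing arcs backwards strictly decreases the label and hence leads to $s_j$.

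**Definition 1 (Nash flow over time).** A feasible flow over time is a *multi-commodity Nash flow over time* if, for all $j$, all $e=uv$ and almost all $\theta$,

$$f^+_{j,e}(\theta)>0\ \Longrightarrow\ \theta=\ell_{j,u}(\phi)\text{ for some }\phi\ge0\text{ with }e\in E'_{j,\phi}. \tag{N}$$

## 5. Multi-commodity thin flows.

A thin flow is described without reference to a flow over time. Its data are cumulative functions $x_{j,e}$ and clocks $\ell_{j,v}$, given through their derivatives $x',\ell'$ and the initial values $\ell_{j,v}(0)$. The initial values are suppressed in the definition in [9], but they are needed, since already $\ell_{j,s_j}(0)=a_j$.

For $e=uv$, these data determine a waiting time and a *foreign flow*:

$$\tilde q_e(\theta):=\max\Big\{0,\ \max_{j\in J}\ \ell_{j,v}\big(\ell_{j,u}^{-1}(\theta)\big)-\theta-\tau_e\Big\},\qquad y_{j,e}:=\sum_{i\ne j}x_{i,e}\circ\ell_{i,u}^{-1}\circ\ell_{j,u}.$$

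They also determine the active and the *resetting* arcs:

$$\tilde E'_{j,\phi}:=\{e=uv\mid \ell_{j,v}(\phi)=\ell_{j,u}(\phi)+\tau_e+\tilde q_e(\ell_{j,u}(\phi))\},\qquad E^*_{j,\phi}:=\{e=uv\mid\tilde q_e(\ell_{j,u}(\phi))>0\}.$$

Finally, put

$$\rho_{j,e}(\phi):=\begin{cases}\big(x'_{j,e}(\phi)+y'_{j,e}(\phi)\big)/\nu_e&\text{if }e\in E^*_{j,\phi},\\ \max\big\{\ell'_{j,u}(\phi),\ \big(x'_{j,e}(\phi)+y'_{j,e}(\phi)\big)/\nu_e\big\}&\text{otherwise.}\end{cases}$$

**Definition 2 (Thin flow [9]).** The pair $(x',\ell')$ is a *multi-commodity thin flow* if the following holds for every $j$. For all $\phi\ge0$, the vector $(x'_{j,e}(\phi))_{e\in E}$ is a static $s_j$-$t_j$-flow of value $\mathbf 1_{K_j}(\phi)$ that vanishes outside $\tilde E'_{j,\phi}$. For almost all $\phi\ge0$,

$$\ell'_{j,s_j}(\phi)=1/r_j, \tag{TF1}$$

$$\ell'_{j,v}(\phi)=\min_{e=uv\in\tilde E'_{j,\phi}}\rho_{j,e}(\phi)\qquad\text{for all }v\ne s_j, \tag{TF2}$$

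$$\ell'_{j,v}(\phi)=\rho_{j,e}(\phi)\qquad\text{for all }e=uv\in\tilde E'_{j,\phi}\text{ with }x'_{j,e}(\phi)>0. \tag{TF3}$$

The following criterion delivers both objects that we are looking for.

**Theorem 1.** *Let $f$ be a feasible flow over time that satisfies (6) on every arc, and let $\ell$ be its earliest arrival times. Suppose that cumulative functions $x_{j,e}$ have the following properties for every $j$.*

- **(A)** *For almost all $\phi\ge0$, the vector $(x'_{j,e}(\phi))_{e\in E}$ is a static $s_j$-$t_j$-flow of value $\mathbf 1_{K_j}(\phi)$ that vanishes outside $E'_{j,\phi}$.*
- **(B)** *For all $e=uv$, we have $F^+_{j,e}\circ\ell_{j,u}=x_{j,e}=F^-_{j,e}\circ\ell_{j,v}$.*

*Then $f$ is a Nash flow over time, and $(x',\ell')$ is a thin flow after changing $x'$ on a null set.*

*Proof.* On the exceptional null set in (A), send $\mathbf 1_{K_j}(\phi)$ units along a path of active arcs, which exists by Lemma 3. Now (A) holds for all $\phi\ge0$.

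*The Nash condition.* By (B) and the division rule (Lemma 6 in the appendix), almost every $\theta$ satisfies

$$f^+_{j,e}(\theta)=x'_{j,e}(\phi)/\ell'_{j,u}(\phi)\qquad\text{with }\phi=\ell_{j,u}^{-1}(\theta).$$

If this is positive, then $\phi\ge0$ and $e$ is active by (A). This is (N).

*The waiting times.* Fix $e=uv$ and $\theta$, and put $\phi_j:=\ell_{j,u}^{-1}(\theta)$. Lemma 3 gives $\ell_{j,v}(\phi_j)\le T_e(\theta)$, so $\tilde q_e(\theta)\le q_e(\theta)$. Conversely, (B), the definition of $\tilde q_e$ and the bound $f^-_e\le\nu_e$ give

$$F^+_e(\theta)=\sum_jF^-_{j,e}(\ell_{j,v}(\phi_j))\le F^-_e\big(\theta+\tau_e+\tilde q_e(\theta)\big)\le F^-_e(\theta+\tau_e)+\nu_e\,\tilde q_e(\theta).$$

This says that $q_e(\theta)\le\tilde q_e(\theta)$. Hence $\tilde q_e=q_e$ and $\tilde E'_{j,\phi}=E'_{j,\phi}$.

*The thin flow equations.* Equation (TF1) is clear. By (B) we have $F^+_{i,e}=x_{i,e}\circ\ell_{i,u}^{-1}$ for each commodity $i$, and therefore $F^+_e\circ\ell_{j,u}=x_{j,e}+y_{j,e}$. Thus (7) with $g=\ell_{j,u}$ reads $(T_e\circ\ell_{j,u})'=\rho_{j,e}$ almost everywhere.

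We have $T_e\circ\ell_{j,u}\ge\ell_{j,v}$, with equality where $e$ is active. By the touching rule, almost every $\phi$ therefore satisfies

$$\ell'_{j,v}(\phi)=\rho_{j,e}(\phi)\qquad\text{for all }e=uv\in E'_{j,\phi}.$$

This gives (TF3). It also gives (TF2), since every node $v\ne s_j$ has an active incoming arc. ∎

*Remark.* In [9], the preimages defining $\tilde q_e$ and $y_{j,e}$ are taken among the nonnegative particles. This makes no difference here. The proof works with any choice of preimages, and a commodity with a negative preimage contributes zero to the sums and may be left out.

## 6. Existence of multi-commodity Nash flows over time.

It remains to produce a flow with properties (A) and (B). We use the following classical result.

**Theorem 2 (Schauder [8]).** *Every continuous map from a nonempty compact convex subset of a normed space into itself has a fixed point.*

**States.** Let $\mathcal P_j$ be the set of simple $s_j$-$t_j$-paths, where paths of different commodities are regarded as distinct. A *state* consists of the following functions for every $j$ and every $P\in\mathcal P_j$:

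- a cumulative function $x_P$, subject to $\sum_{P\in\mathcal P_j}x_P(\phi)=|K_j\cap(-\infty,\phi]|$ for all $\phi$;
- for each arc $e=uv$ of $P$, a cumulative $\nu_e$-Lipschitz function $F_{P,v}$.

We also write $F_{P,s_j}(\theta):=x_P(r_j(\theta-a_j))$. Think of $x_P(\phi)$ as the volume of particles up to $\phi$ that choose $P$, and of $F_{P,v}(\theta)$ as the volume on $P$ that has passed $v$ by time $\theta$. A state need not be consistent with any flow dynamics.

The set $X$ of states is nonempty, convex and closed under pointwise limits. Each $x_P$ is $1$-Lipschitz, so all components vanish on $(-\infty,0]$ and have a common Lipschitz constant. Give each component the norm $\sup_{\theta\ge0}2^{-\theta}|A(\theta)|$. On $X$, convergence in norm, locally uniform convergence and pointwise convergence then coincide. By the Arzelà–Ascoli theorem, $X$ is compact.

**The map.** Given a state, put

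$$F^+_e:=\sum_{j}\ \sum_{P\in\mathcal P_j:\,e\in P}F_{P,u}\qquad\text{and}\qquad T_e:=T_e[F^+_e]\qquad\text{for }e=uv.$$

Let $\ell_{j,v}$ be the earliest arrival times for these clocks. For $P\in\mathcal P_j$, define the truncated *delay* and the *rejected volume* by

$$c_P(\phi):=\min\Big\{1,\ \sum_{e=uv\in P}\big(T_e(\ell_{j,u}(\phi))-\ell_{j,v}(\phi)\big)\Big\},\qquad R_P(\phi):=\int_0^\phi c_P(\psi)\,x'_P(\psi)\,d\psi.$$

The function $c_P$ is Lipschitz. By Lemma 3 it takes values in $[0,1]$, and it vanishes at $\phi$ exactly when all arcs of $P$ are active for $\phi$.

Arrange each $\mathcal P_j$ in a cyclic order, and let $P^-$ be the predecessor of $P$. The map $\Gamma$ sends the state $(x,F)$ to the state $(\hat x,\hat F)$ defined by

$$\boxed{\ \hat x_P=x_P-R_P+R_{P^-},\qquad\quad \hat F_{P,v}\circ T_e=F_{P,u}\quad\text{for }e=uv\in P.\ } \tag{8}$$

**Lemma 4.** *$\Gamma$ is a continuous map from $X$ into $X$.*

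*Proof.* By Lemma 1, $\hat F_{P,v}$ is well defined, cumulative and $\nu_e$-Lipschitz. The function $\hat x_P$ is cumulative because

$$\hat x'_P=(1-c_P)\,x'_P+c_{P^-}\,x'_{P^-}\ge0.$$

The rejected volumes cancel in the sum over $\mathcal P_j$. So $\Gamma(X)\subseteq X$.

Let $(x^n,F^n)\to(x,F)$ in $X$. By (5), $T^n_e\to T_e$ locally uniformly. The delays arise from the functions $T_e$ by finitely many compositions, minima, sums and differences, so $c^n_P\to c_P$ locally uniformly as well. For every $\phi\ge0$, integration by parts gives

$$R^n_P(\phi)-R_P(\phi)=\int_0^\phi(c^n_P-c_P)\,(x^n_P)'+c_P(\phi)\,(x^n_P-x_P)(\phi)-\int_0^\phi c'_P\,(x^n_P-x_P)\ \longrightarrow\ 0.$$

Since $\hat F^n_{P,v}$ is $\nu_e$-Lipschitz, we also have, for every $\theta$,

$$\big|\hat F^n_{P,v}(T_e(\theta))-\hat F_{P,v}(T_e(\theta))\big|\le\nu_e\big|T_e(\theta)-T^n_e(\theta)\big|+\big|F^n_{P,u}(\theta)-F_{P,u}(\theta)\big|\ \longrightarrow\ 0.$$

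As $T_e$ is onto, $(\hat x^n,\hat F^n)\to(\hat x,\hat F)$ pointwise, and hence in $X$. ∎

**Lemma 5.** *At a fixed point of $\Gamma$, every path $P\in\mathcal P_j$ satisfies:*

1. *$c_P\,x'_P=0$ almost everywhere;*
2. *$F_{P,v}\circ\ell_{j,v}=x_P$ for every node $v$ of $P$.*

*Proof.* At a fixed point, $R_P=R_{P^-}$ for all $P$. So for almost all $\phi$, the number $c_P(\phi)x'_P(\phi)$ is the same for all $P\in\mathcal P_j$. By Lemma 3, some path has $c_P(\phi)=0$. The common value is therefore zero.

We prove the second claim by induction along $P$. It holds at $s_j$ by definition. If it holds at $u$ and $e=uv\in P$, then

$$F_{P,v}\circ\ell_{j,v}\le F_{P,v}\circ T_e\circ\ell_{j,u}=F_{P,u}\circ\ell_{j,u}=x_P,$$

with equality at the zeros of $c_P$. The reverse inequality is trivial where $x_P(\phi)=0$. If $x_P(\phi)>0$, the first claim shows that $c_P$ has a zero in $[0,\phi]$, and that $x_P$ is constant between the last such zero $\psi$ and $\phi$. Hence

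$$x_P(\phi)=x_P(\psi)=F_{P,v}(\ell_{j,v}(\psi))\le F_{P,v}(\ell_{j,v}(\phi)).\qquad∎$$

**Theorem 3.** *Every network as in Section 3 has a multi-commodity thin flow and a multi-commodity Nash flow over time. In particular, this holds for all networks with positive transit times and bounded inflow intervals.*

*Proof.* By Lemma 4 and Theorem 2, $\Gamma$ has a fixed point. For $e=uv$, summing over the paths $P\in\mathcal P_j$ that contain $e$, define

$$x_{j,e}:=\sum_Px_P,\qquad F^+_{j,e}:=\sum_PF_{P,u},\qquad F^-_{j,e}:=\sum_PF_{P,v}.$$

Summing the second equation of (8) gives (6). By Lemma 2, the derivatives $f^\pm_{j,e}$ satisfy (1), (3) and (4), and their exit times are the clocks $T_e$ used in the definition of $\Gamma$.

A path through a node $v\notin\{s_j,t_j\}$ contributes $F_{P,v}$ once to an incoming arc and once to an outgoing arc. No path in $\mathcal P_j$ enters $s_j$, and

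$$\sum_{P\in\mathcal P_j}F_{P,s_j}(\theta)=r_j\,|I_j\cap(-\infty,\theta]|.$$

Differentiating gives (2), so $f$ is a feasible flow over time.

Almost everywhere, the path weights $x'_P$ are nonnegative and add up to $\mathbf 1_{K_j}$. By the first part of Lemma 5, they are positive only on paths of active arcs. This is (A). Summing the second part of Lemma 5 gives (B). Theorem 1 completes the proof. ∎

## 7. Conclusion and further research.

Flow propagation and route choice can be settled together by the two equations in (8). Positive transit times are not needed because the proof never advances in time steps. Bounded inflow intervals are not needed because compactness comes from the capacities and inflow rates, not from the total volume.

The two objects in Theorem 3 belong together: by (B) and Lemma 6, the rates of the Nash flow are $x'_{j,e}/\ell'_{j,u}$ and $x'_{j,e}/\ell'_{j,v}$, as in the reconstruction in [9]. We did not need, and have not reproved, the general correspondence between arbitrary thin flows and Nash flows stated there.

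**Open problems.** The proof is nonconstructive, and a state has components for all simple paths. It does not address the questions in [9] about uniqueness of the arrival times and piecewise constant thin flows. It would be interesting to know on which networks a damped iteration of $\Gamma$ converges.

## Appendix. Technical proofs and utility lemmas.

**Lemma 6 (Division rule).** *Let $A$ be Lipschitz, let $g$ be a clock, and put $B:=A\circ g$. For almost all $\theta$, the point $\xi:=g^{-1}(\theta)$ satisfies $g'(\xi)>0$ and $A'(\theta)=B'(\xi)/g'(\xi)$. This remains true if $A'$ and $B'$ are changed on null sets.*

*Proof.* Let $N$ be the set of points where $g'$ is zero or undefined, or where the chosen function $B'$ is not the derivative of $B$. By the area formula for Lipschitz functions [3], $|g(N)|\le\int_Ng'=0$. For almost all $\theta$, therefore, $\xi\notin N$ and $A'(\theta)$ is the derivative of $A$. The chain rule gives the claim. ∎

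*Proof of Lemma 2.* We drop the index $e$. Let $T$ and $M$ be given by (5) with $A=F^+$, and put

$$w(\theta):=T(\theta)-\theta-\tau=M(\theta)-\theta+F^+(\theta)/\nu\ \ge\ 0.$$

*Exit times.* For $\xi\in[\theta,\theta+w(\theta)]$ we have

$$\xi-F^+(\xi)/\nu\le\theta+w(\theta)-F^+(\theta)/\nu=M(\theta).$$

Thus $M(\theta+w(\theta))=M(\theta)$. The function $H$ defined by $H(\theta+\tau):=\nu(\theta-M(\theta))$ therefore satisfies

$$H(T(\theta))=\nu\big(\theta+w(\theta)-M(\theta)\big)=F^+(\theta).$$

By (6), also $F^-\circ T=F^+$. Since $T$ is onto, $H=F^-$, that is,

$$F^-(\theta+\tau)=\nu\big(\theta-M(\theta)\big). \tag{9}$$

It follows that $z(\theta+\tau)=\nu w(\theta)$. So $w$ is the waiting time $q$, and $T$ is the exit time. Condition (1) follows from (6) and $T(\theta)\ge\theta+\tau$.

*Condition (3).* As $M$ is nondecreasing, (9) gives $f^-\le\nu$ almost everywhere. If $q(\theta)>0$, then $\theta-F^+(\theta)/\nu<M(\theta)$. Hence $M$ is constant near $\theta$, and $f^-(\theta+\tau)=\nu$. At almost every $\theta$ with $q(\theta)=0$, the touching rule for $z\ge0$ gives $f^-(\theta+\tau)=f^+(\theta)$, and this value is at most $\nu$.

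*Condition (4).* By (6) and Lemma 6, almost every $\theta$ satisfies $f^-_j(\theta)=f^+_j(\vartheta)/T'(\vartheta)$ for all $j$, where $\vartheta=T^{-1}(\theta)$. Summing over $j$ and comparing gives (4). On the remaining null set, put $f^-_j(\theta):=0$ for all $j$. Then (4) holds there too.

*Equation (7).* We have $T\circ g=\tau+(F^+\circ g)/\nu+M\circ g$. The last summand is nondecreasing, and it is locally constant where $q\circ g>0$. So almost everywhere $(T\circ g)'\ge(F^+\circ g)'/\nu$, with equality where $q\circ g>0$. Where $q\circ g=0$, the touching rule for $T\circ g\ge g+\tau$ gives $(T\circ g)'=g'$. ∎

*Proof of Lemma 3.* Fix $j$ and $\phi$ and drop them from the notation. The functions $T_e$ are nondecreasing and satisfy $T_e(\theta)\ge\theta$, so deleting a cycle from a walk never delays its arrival. Appending $e=uv$ to a quickest $s$-$u$-path therefore shows that $\ell_v\le T_e(\ell_u)$.

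Let $U$ be the set of nodes reachable from $s$ along active arcs. If $U$ misses a node, some arc leaves $U$. Among these arcs, choose $e=uv$ with $T_e(\ell_u)$ minimal. Every $s$-$v$-path contains an arc $e'=u'v'$ leaving $U$, so it arrives no earlier than $T_{e'}(\ell_{u'})\ge T_e(\ell_u)$. Hence $e$ is active and $v\in U$, a contradiction. ∎
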